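\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.1cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{A short proof of the Br\o ndsted--Rockafellar theorem in geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Dom\'inguez Corella and Villegas-Acu\~na that proximal points of geodesically convex functionals satisfy Ekeland's estimates. All three estimates are read off from one inequality, which follows from one application of convexity, with no first-order optimality condition and no passage to a limit.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

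\section{Introduction, statements and earlier proofs}

\subsection{Background, the classical theorem and outline of the argument}
A point at which a functional is close to its infimum may still be far from stationary. Variational principles repair this by moving the point a controlled distance. For convex functionals, the model result is the following.

\begin{theorem*}[Br\o ndsted--Rockafellar \cite{BR}]
Let $\Phi$ be a proper, convex and lower semicontinuous functional on a real Banach space $X$, and let $\varepsilon,\lambda>0$. Whenever $\Phi(u)\le\inf_X\Phi+\varepsilon$, one can find $\hat u\in X$ and $\xi\in\partial\Phi(\hat u)$ with
\[
(a)\ \ \|u-\hat u\|\le\lambda\qquad (b)\ \ \Phi(\hat u)\le\Phi(u)\qquad (c)\ \ \|\xi\|\le\frac{\varepsilon}{\lambda}.
\]
\end{theorem*}
\noindent
Ekeland's principle \cite{E} is the counterpart of this result in complete metric spaces. Neither statement identifies $\hat u$. Carlier \cite[Theorem 4.1]{C} showed that in a Hilbert space one may take a proximal point of $u$. Dom\'inguez Corella and Villegas-Acu\~na \cite[Theorem 1.1]{DV} proved the same in every geodesic space and for every exponent $p\in(1,+\infty)$. A different construction, which selects $\hat u$ on a gradient flow, was given afterwards in \cite{D}.
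\smallbreak\noindent
The proof in \cite[Section 2.1]{DV}, the only earlier one we know in this generality, consists of two separate arguments. The first bounds $d(u,\hat u)$ by contradiction, using a geodesic from $u$ to $\hat u$. The second moves $\hat u$ along a geodesic towards an arbitrary point $v$, linearizes the penalty, and lets the step tend to zero. This gives the first-order condition
\begin{equation}\label{first}
\Phi(\hat u)-\Phi(v)\le\frac{\varepsilon}{\lambda^p}\,d(u,\hat u)^{p-1}\,d(v,\hat u)\quad\forall v\in X,
\end{equation}
into which the distance bound is then inserted. For $p=2$, condition \eqref{first} amounts to two standard facts on metric slopes \cite[Lemma 3.1.3 and Theorem 2.4.9]{AGS}. The distance bound can also be obtained by a first variation (compare \cite[Theorem 3.1.6]{AGS}). This shortens the computation, but the proof still goes through \eqref{first}.
\smallbreak\noindent
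In this note we show that no first variation is needed. The proximal point remains a minimizer when the power penalty is replaced by a smaller one that is $\varepsilon/\lambda$-Lipschitz on the whole space. Ekeland's inequality is then the triangle inequality. The distance bound holds because the new penalty is strictly smaller outside the ball of radius $\lambda$ about $u$. The gains are the following.
\begin{itemize}
\item[(1)] \textbf{One inequality for the three estimates.} The theorem follows from inequality \eqref{key} below, whose proof compares $\hat u$ with one explicit point. No auxiliary result is used.
\smallbreak
\item[(2)] \textbf{Less convexity.} Only geodesics starting at $u$ occur. The proof therefore applies even in cases where \eqref{first} is false; see Subsection~\ref{example}.
\smallbreak
\item[(3)] \textbf{One proof for all kernels.} Hard constraints and general convex kernels, which are treated separately in \cite[Theorems B.1 and C.1]{DV}, are covered by the same lines; see Appendix~\ref{app}.
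\end{itemize}
The ingredients have precedents. Our comparison point, where a geodesic from $u$ to $v$ leaves the ball of radius $\lambda$, is taken from \cite{DV}. It is used there with $v=\hat u$ for the distance bound, and with general $v$ for the hard constraint. Capping the slope of a power function is familiar from Huber's loss \cite{H}. Obtaining Ekeland's inequality by minimizing a Lipschitz perturbation is the idea of Hiriart-Urruty's proof in finite dimensions \cite{HU}. What we add is the observation that the proximal point already minimizes such a perturbation.

\subsection{The statements and some comments}\label{statements}
Let $(X,d)$ be a geodesic space and let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be proper and bounded from below. We assume that $\Phi$ is geodesically convex in the weak sense: any $x,y\in X$ are joined by some constant-speed geodesic $\gamma:[0,1]\to X$, from $x$ to $y$, such that
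\[
\Phi(\gamma(t))\le(1-t)\Phi(x)+t\Phi(y)\quad\forall t\in(0,1).
\]
Neither completeness nor lower semicontinuity is assumed. Let $p,q\in(1,+\infty)$ be conjugate exponents, and for $\tau>0$ write
\[
\prox_{\tau\Phi}(u):=\argmin_{v\in X}\Big\{\tau\Phi(v)+\frac1p\,d(u,v)^p\Big\}.
\]

\subsubsection{The variational form}
The main theorem of \cite{DV} reads as follows.

\begin{theorem}[{\cite[Theorem 1.1]{DV}}]\label{main}
Let $\varepsilon,\lambda>0$ and let $u\in X$ satisfy $\Phi(u)\le\inf_X\Phi+\varepsilon$. Every $\hat u\in\prox_{\frac{\lambda^p}{\varepsilon}\Phi}(u)$ obeys
\[
(a)\ \ d(u,\hat u)\le\lambda\qquad (b)\ \ \Phi(\hat u)\le\Phi(u)\qquad (c)\ \ \Phi(\hat u)\le\Phi(v)+\frac{\varepsilon}{\lambda}\,d(v,\hat u)\quad\forall v\in X.
\]
\end{theorem}

\begin{remark}\label{weak}
Geodesics and convexity enter our proof only through the following property. For every $v\in X$ with $d(u,v)>\lambda$ there is $w\in X$ such that
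\begin{equation}\label{radial}
d(u,w)=\lambda\quad\text{and}\quad\Phi(w)\le\Big(1-\frac{\lambda}{d(u,v)}\Big)\Phi(u)+\frac{\lambda}{d(u,v)}\,\Phi(v).
\end{equation}
Theorem~\ref{main} thus holds for any proper functional on a metric space that has this property.
\end{remark}

\subsubsection{The slope form}
At a point $x$ where $\Phi$ is finite, the metric slope is
\[
|\partial\Phi|(x):=\limsup_{v\to x}\frac{\max\{\Phi(x)-\Phi(v),0\}}{d(x,v)},
\]
with value zero if $x$ is isolated. For completeness, we also deduce the second version of the theorem.

\begin{theorem}[{\cite[Theorem 1.7]{DV}}]\label{slope}
With $\varepsilon$, $\lambda$, $u$ and $\hat u$ as in Theorem~\ref{main},
\[
(a)\ \ d(u,\hat u)\le\lambda\qquad (b)\ \ \Phi(\hat u)+\frac{\lambda^q}{p\,\varepsilon^{q/p}}\,|\partial\Phi|(\hat u)^q\le\Phi(u)\qquad (c)\ \ |\partial\Phi|(\hat u)\le\frac{\varepsilon}{\lambda}.
\]
\end{theorem}

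\subsection{An example where the first-order condition fails}\label{example}
This example is not needed for the proofs. It shows that our argument does not contain \eqref{first} in disguise. Take $X=[0,+\infty)$, $u=0$, $p=2$ and $\varepsilon=\lambda=1$. Let $\Phi$ take the values $1,\frac14,\frac14,0$ at the points $0,\frac14,\frac12,1$, be affine in between, and vanish on $[1,+\infty)$. On the four pieces, the quotient $(\Phi(v)-\Phi(0))/v$ equals
\[
-3,\qquad -\frac{3}{4v},\qquad -\frac12-\frac1{2v},\qquad -\frac1v.
\]
It is continuous and nondecreasing on $(0,+\infty)$, so \eqref{radial} holds and our proof applies. The function $\Phi(v)+v^2/2$ decreases on $[0,\frac14]$ and increases afterwards, so $\hat u=\frac14$. At $v=1$, however, \eqref{first} would read $\frac14\le\frac14\cdot\frac34$.

\section{Proofs of the results in Subsection \ref{statements}}

\subsection{Proof of Theorem \ref{main}}\label{proof}
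Dividing $d$ by $\lambda$ and $\Phi$ by $\varepsilon$, we may assume that $\varepsilon=\lambda=1$. Then $\hat u$ minimizes $\Phi+\frac1p d(u,\cdot)^p$, and in particular $\Phi(\hat u)$ is finite. Set
\[
h(s):=\int_0^s\min\{t^{p-1},t^{-2}\}\,dt=
\begin{cases}
\frac1p s^p&\text{if }0\le s\le1,\\[3pt]
\frac1p+1-\frac1s&\text{if }s>1.
\end{cases}
\]
The integral shows that $h$ is $1$-Lipschitz and that $h(s)\le\frac1p s^p$, with strict inequality for $s>1$. We claim that
\begin{equation}\label{key}
\Phi(\hat u)+\frac1p\,d(u,\hat u)^p\le\Phi(v)+h\big(d(u,v)\big)\quad\forall v\in X.
\end{equation}
Let $s:=d(u,v)$. If $s\le1$, this is the minimality of $\hat u$. If $s>1$, take a geodesic $\gamma$ from $u$ to $v$ satisfying the convexity inequality, and let $w:=\gamma(1/s)$. Since $d(u,w)=1$ and $\Phi(u)\le\Phi(v)+1$,
\[
\Phi(\hat u)+\frac1p\,d(u,\hat u)^p\le\Phi(w)+\frac1p\le\Big(1-\frac1s\Big)\Phi(u)+\frac1s\,\Phi(v)+\frac1p\le\Phi(v)+h(s).
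\]
This proves \eqref{key}.
\smallbreak\noindent
Taking $v=\hat u$ in \eqref{key} gives $\frac1p d(u,\hat u)^p\le h(d(u,\hat u))$, which forces $(a)$. Taking $v=u$ gives $(b)$. For arbitrary $v$, \eqref{key} and the two properties of $h$ give
\[
\Phi(\hat u)\le\Phi(v)+h\big(d(u,v)\big)-h\big(d(u,\hat u)\big)\le\Phi(v)+d(v,\hat u),
\]
which is $(c)$.\hfill$\square$

\subsection{Proof of Theorem \ref{slope}}
Only $(b)$ needs an argument, as the other two items are immediate from Theorem~\ref{main}. The rescaling above multiplies the slope by $\lambda/\varepsilon$, and $1+q/p=q$, so we may again assume that $\varepsilon=\lambda=1$. We repeat the standard estimate of \cite[Lemma 3.1.3]{AGS}, which uses no convexity. With $r:=d(u,\hat u)$, minimality and the triangle inequality yield
\[
\Phi(\hat u)-\Phi(v)\le\frac{(r+d(v,\hat u))^p-r^p}{p}\quad\forall v\in X.
\]
Hence $|\partial\Phi|(\hat u)\le r^{p-1}$. By \eqref{key} with $v=u$, we conclude that $\frac1p|\partial\Phi|(\hat u)^q\le\frac1p r^p\le\Phi(u)-\Phi(\hat u)$.\hfill$\square$

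\appendix
\section{Other kernels and the hard constraint}\label{app}
The proof in Subsection~\ref{proof} uses little about the kernel $s^p/p$; in particular, the kernel need not be convex or finite. Let $\psi:[0,+\infty)\to[0,+\infty]$ satisfy
\begin{equation}\label{kernel}
\psi(0)=0,\qquad \psi\text{ is $1$-Lipschitz on }[0,1],\qquad \psi(s)>\psi(1)+1-\frac1s\quad\forall s>1.
\end{equation}

\begin{theorem}\label{general}
Let $(X,d)$ be a metric space, $\Phi:X\to\mathbb R\cup\{+\infty\}$ a proper functional, and $\varepsilon,\lambda>0$. Suppose that $u\in X$ satisfies $\Phi(u)\le\inf_X\Phi+\varepsilon$ and that the property in Remark~\ref{weak} holds. Then every minimizer $\hat u$ of $\Phi+\varepsilon\,\psi\big(d(u,\cdot)/\lambda\big)$ satisfies items $(a)$--$(c)$ of Theorem~\ref{main}.
\end{theorem}

\begin{proof}
Rescale so that $\varepsilon=\lambda=1$. Put $h:=\psi$ on $[0,1]$ and $h(s):=\psi(1)+1-1/s$ for $s>1$. By \eqref{kernel}, $h$ is $1$-Lipschitz and $h\le\psi$, strictly on $(1,+\infty)$. Compare $\hat u$ with $v$ if $d(u,v)\le1$, and with the point $w$ of \eqref{radial} otherwise. Since $\Phi(w)\le\Phi(v)+1-1/d(u,v)$ in the second case, we obtain
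\[
\Phi(\hat u)+\psi\big(d(u,\hat u)\big)\le\Phi(v)+h\big(d(u,v)\big)\quad\forall v\in X.
\]
The choice $v=u$ gives $(b)$ and shows that the left-hand side is finite. The choice $v=\hat u$ then gives $(a)$. Replacing $\psi$ by $h$ on the left and using that $h$ is $1$-Lipschitz gives $(c)$.
\end{proof}

\begin{remark}
Taking $\psi=0$ on $[0,1]$ and $\psi=+\infty$ elsewhere gives \cite[Theorem B.1]{DV}, in which $\hat u$ minimizes $\Phi$ over the closed ball of radius $\lambda$ about $u$.
\end{remark}

\begin{remark}
Let $\omega:[0,+\infty)\to[0,+\infty)$ be convex and vanish exactly at $0$, and set $\psi(s):=\omega(\lambda s)/(\lambda\,\omega'_+(\lambda))$. Then $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi'_+(1)=1$. It is therefore $1$-Lipschitz on $[0,1]$, and $\psi(s)-\psi(1)\ge s-1>1-1/s$ for $s>1$. So \eqref{kernel} holds, and we recover \cite[Theorem C.1]{DV}, including the exponent $p=1$.
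\end{remark}

\end{document}
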